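\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex statistics of independent sums:\\
an optimal second-order approximation for bounded summands,\\
and the lattice term in fixed dimension}
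\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be a sum of independent centered vectors in $\R^k$, each of length at most $b$, with
$\Cov W=I$. We prove that every Lipschitz convex function $f$ satisfies
\[
 \bigl|\E f(W)-\E f(Z+Q(Z))\bigr|\le C\,b^2\log(2k)\,w(f).
\]
Here $Z$ is standard Gaussian, $Q$ is an explicit quadratic map that vanishes with the third
moments, $w(f)$ is the Gaussian width of the gradients of $f$, and $C$ is absolute. For a norm
$w(f)=\E f(Z)$, so the error is relative. Lattice summands are allowed. The factor $b^2\log(2k)$
is optimal, and the usual one-term Edgeworth expansion does not attain it. For a uniform
multinomial histogram with $N$ observations in $n$ bins, the theorem gives the mean of every
seminorm of the centered counts with an error $O(n\log n/N)$ relative to its Gaussian value,
uniformly in $n$ and in the seminorm.

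For fixed $k$ and $N$ i.i.d.\ summands with nonsingular covariance and finite fourth moments, we
determine the term of order $1/N$ exactly, for every difference of convex functions of at most
quartic growth. It is the Edgeworth term plus an absolutely convergent series of Bernoulli terms,
indexed by the lattice directions of the law. The lattice-corner constant and the limiting
disjoint covariance found by Bani\'c and Elezovi\'c for the discrete total variation are special
cases.
\end{abstract}

\tableofcontents

\section{Introduction}

The discrete total variation $d=\sum_{j=1}^{n-1}|X_{j+1}-X_j|$ of a uniform multinomial histogram,
with $N$ observations in $n$ bins, is a non-smooth function of a lattice vector. Its moments are
nevertheless very close to their Gaussian values. For fixed $n\ge3$, Bani\'c and
Elezovi\'c~\cite{BE2} expanded $\Var(d)$ and found a relative correction of order $1/N$. Its
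coefficient grows linearly in $n$, and their tables indicate that $n/N$ governs the accuracy. For
two adjacent differences the correction contains a lattice constant $-\sqrt3/(6\pi)$, created by
the kinks of the absolute value. For two disjoint differences it is a covariance $-1/(\pi n)$,
with no lattice part. Their proofs use the particular form of $d$. We ask how much of this
follows from convexity alone, and answer in two regimes: for expectations in every dimension, and
to the exact constant in fixed dimension.

The classical theory covers a fixed dimension. Edgeworth expansions of $\E f(W)$ hold for rough
$f$ under Cram\'er's condition~\cite{BR}, and for arbitrary laws when $f$ is sufficiently
smooth~\cite{GH}. Periodic Bernoulli corrections for lattice laws go back to
Esseen~\cite{Esseen}, and one-dimensional absolute moments were studied by von Bahr~\cite{vB}.
For the discrete total variation under a general reference law, the mean is expanded
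in~\cite{BE3}. In~\cite{BE4} the variance is obtained up to a remainder $O(1)$, which oscillates
with the lattice phases.

In growing dimension there are three related kinds of result. The subgaussian comparison
theorem~\cite{vH,ST} bounds convex expectations by Gaussian ones after a dilation by an absolute
constant. Transport bounds~\cite{Zhai,EMZ,Bonis} give an error of order
$b\sqrt k\,\mathrm{Lip}(f)$, up to logarithms, for i.i.d.\ summands of length at most $b$. They
cannot reach order $b^2$, because the transport distance from a lattice law to a continuous law is
at least of the order of the mesh. For rectangles, sharp first-order bounds in terms of the
Gaussian width were obtained recently~\cite{AL,CCKK,HC}. We know of no earlier bound of second
order in $b$ that is relative for all norms and has only a logarithmic loss in the dimension.

The difficulty is that a Taylor remainder is a sum of fourth derivatives along the summands, and
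estimating these separately costs a power of $k$. For convex $f$ the second derivatives are
nonnegative. After smoothing, each fourth derivative can be bounded by the corresponding second
derivative. The second derivatives then add up to a Laplacian, which the Gaussian width controls.

\medskip\noindent\textbf{Main results.} Let $Y_1,\dots,Y_N$ be independent centered vectors in
$\R^k$ with $|Y_i|\le b$ and $\sum_i\Cov Y_i=I$. Put $W=\sum_iY_i$ and
\begin{equation}\label{eq:Q}
 Q(z)=\frac16\sum_{i=1}^N\E\Bigl[Y_i\bigl(\ip{Y_i}{z}^2-|Y_i|^2\bigr)\Bigr].
\end{equation}
For a Lipschitz convex $f$ let $w(f)=\E\rho_f(Z)$, where $\rho_f(x)=\lim_{r\to\infty}f(rx)/r$
and $Z$ is standard Gaussian. Then (Theorem~\ref{thm:main})
\begin{equation}\label{eq:intro1}
 \bigl|\E f(W)-\E f(Z+Q(Z))\bigr|\le C\,b^2\log(2k)\,w(f).
\end{equation}
For $N$ i.i.d.\ vectors of length $O(\sqrt k)$ before normalization, this is a relative error
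$O(k\log(2k)/N)$ for all norms at once. Section~\ref{sec:examples} shows that the rate is optimal
and that $Q$ is needed even for even $f$.

Now fix $k$, and let $W_N$ be the normalized sum of $N$ i.i.d.\ centered vectors with nonsingular
covariance and finite fourth moments. For a difference $f$ of convex functions of at most quartic
growth (Theorem~\ref{thm:lattice}),
\begin{equation}\label{eq:intro2}
 \E f(W_N)=\int f\psi_N-\frac1{2N}\sum_{\xi}\int_\R
 B_2\bigl(\{\sqrt N\,t-N\ip{\xi}{y_0}\}\bigr)\,\mu_\xi(dt)+o(N^{-1}).
\end{equation}
Here $\psi_N$ is the two-term Edgeworth density, $B_2(u)=u^2-u+\frac16$, and $y_0$ is a point of
the support of one summand. The sum runs over the primitive lattice directions of the law, and
$\mu_\xi$ records the singular curvature of $f$ across the hyperplanes $\ip\xi x=t$. No Cram\'er
condition is assumed, and the law may be lattice in some directions only. This gives the constant
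term in the variance of every seminorm of such a sum (Corollary~\ref{cor:var}), and a general form
of the disjoint covariance of~\cite{BE2} (Corollary~\ref{cor:cov}).

Several devices in the proofs are borrowed. Quadratic perturbations of a Gaussian go back to
Cornish and Fisher~\cite{CF}, and were used for multivariate couplings by Davie~\cite{Davie}.
Paths that delete summands at random, and resampling bounds in terms of the width, appear
in~\cite{AL,CCKK,HC}; a deletion path that preserves third moments is used in~\cite{Zhilova}. The
Hermite series for a score in Lemma~\ref{lem:score} follows Bonis~\cite{Bonis}; see
also~\cite{FK}.

\section{Preliminaries: convex functions and the quadratic correction}\label{sec:prelim}

In \S\S\ref{sec:prelim}--\ref{sec:main} the summands satisfy
\begin{equation}\label{eq:hyp}
 Y_1,\dots,Y_N\text{ independent},\qquad \E Y_i=0,\qquad |Y_i|\le b,\qquad\sum_i\Cov Y_i=I_k,
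\end{equation}
and $C$, $c$ and the constants in $O(\cdot)$ are absolute. We write $|\cdot|$ for the Euclidean
norm of a vector or tensor, $\|\cdot\|_q$ for the $L^q$ norm, and $\partial_v$ for the derivative
along $v$. The vectors $Z,Z',Z_1,\dots$ are standard Gaussian. The recurring symbols are
\[
\begin{array}{c|c|l}
\text{symbol}&\text{value}&\text{role}\\\hline
L&\log(2k)&\text{dimension factor}\\
q&3L&\text{H\"older exponent, }q\ge2\\
\nu&\sum_i\mathrm{law}(Y_i)&\text{measure with }\int yy^\top\nu(dy)=I\\
J(z)&\frac13\int\ip yz\,yy^\top\nu(dy)&\text{Jacobian of }Q\\
\mathcal KF&\int\partial_y^3F\,\nu(dy)&\text{third-moment operator}\\
P_sf(x)&\E f(x+\sqrt s\,Z)&\text{Gaussian smoothing}
\end{array}
\]

\subsection{Normalization of the test function}\label{ssec:norm}

The function $\rho_f$ is the support function of the closed convex hull $T$ of the gradients of
$f$. Subtracting a linear function from $f$ changes neither side of \eqref{eq:intro1}, so we
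assume $0\in T$. If $w(f)=0$ then $f$ is now constant. Otherwise we scale so that $w(f)=1$. We
keep $T$ fixed and write $\rho$ for its support function. For $\theta\in T$ we have
$1\ge\E\ip\theta Z_+=|\theta|/\sqrt{2\pi}$. Hence
\begin{equation}\label{eq:rho}
 f(x+y)-f(x)\le\rho(y),\qquad 0\le\rho(y)\le\sqrt{2\pi}\,|y| .
\end{equation}

Call a function \emph{admissible} if it is convex and smooth, its gradient lies in $T$, and its
derivatives of each positive order are bounded. Averages of translates of an admissible function
are admissible. Since $P_sf\to f$ uniformly as $s\to0$, it suffices to treat admissible $f$. For
such $f$,
\begin{equation}\label{eq:heat}
 \sqrt s\,\Delta P_sf(x)=\E\ip{\nabla f(x+\sqrt sZ)}{Z}
 \quad\text{is nondecreasing in $s$ and at most }1.
\end{equation}
Indeed, this is the derivative at $r=\sqrt s$ of the convex function $r\mapsto\E f(x+rZ)$, and
$\ip{\nabla f}{Z}\le\rho(Z)$.

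\subsection{Three standard inequalities}

For symmetric $k\times k$ matrices $M_j$ and independent standard normal or Rademacher variables
$\gamma_j$, the tail bound of~\cite[Theorem~1.2]{Tropp} integrates to
\begin{equation}\label{eq:tropp}
 \E\Bigl\|\sum_j\gamma_jM_j\Bigr\|_\op^2\le CL\,\Bigl\|\sum_jM_j^2\Bigr\|_\op .
\end{equation}
For independent centered vectors $\zeta_i$ in a Hilbert space, with $|\zeta_i|\le a$, and for
$q\ge2$, we have~\cite[Theorem~4.1]{Pinelis}
\begin{equation}\label{eq:pinelis}
 \Bigl\|\,\Bigl|\sum_i\zeta_i\Bigr|\,\Bigr\|_q
 \le C\sqrt q\,\Bigl(\sum_i\E|\zeta_i|^2\Bigr)^{1/2}+Cqa .
\end{equation}
Define the Hermite tensors by
$e^{\ip az-|a|^2/2}=\sum_{m\ge0}\ip{a^{\otimes m}}{H_m(z)}/m!$.
Hypercontractivity~\cite[Theorem~5.10]{Janson} gives, for a tensor $A$ of order $m$ and $q\ge2$,
\begin{equation}\label{eq:hyper}
 \|\ip A{H_m(Z)}\|_q\le q^{m/2}\sqrt{m!}\,|A| .
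\end{equation}

\subsection{The quadratic correction}

\begin{lemma}[Moment tensors]\label{lem:tensor}
If a measure $\nu'$ on $\{|y|\le a\}$ satisfies $\int yy^\top d\nu'\preceq\theta I$, then
$\bigl|\int\ip vy\,y^{\otimes m}d\nu'\bigr|\le\theta a^{m-1}|v|$ for all $m\ge1$ and $v\in\R^k$.
\end{lemma}

\begin{proof}
Regard a unit tensor $A$ of order $m$ as a linear map from $\R^k$ to $(\R^k)^{\otimes(m-1)}$. Then
$|\ip A{y^{\otimes m}}|\le a^{m-1}|Ay|$ and $\int|Ay|^2d\nu'\le\theta$. Apply the
Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Size of the correction]\label{lem:Qsize}
We have $\E\|J(Z)\|_\op^2\le Cb^2L$ and $\E\rho(\pm Q(Z))\le Cb\sqrt L$. If
$Z=(Z_1+Z_2)/\sqrt2$ with $Z_1,Z_2$ independent, then
\begin{equation}\label{eq:split}
 2Q(Z)=Q(Z_1)+Q(Z_2)+J(Z_1)Z_2,\qquad \E[Q(Z_j)\mid Z]=\tfrac12Q(Z).
\end{equation}
\end{lemma}

\begin{proof}
Write $J(z)=\sum_jz_jM_j$. By Lemma~\ref{lem:tensor},
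\[
 \sum_j|M_jv|^2=\tfrac19\Bigl|\int\ip vy\,y^{\otimes2}d\nu\Bigr|^2\le\tfrac19b^2|v|^2,
\]
so \eqref{eq:tropp} gives the first bound. Both identities in \eqref{eq:split} follow by expanding
the squares in \eqref{eq:Q}. Together they give $Q(Z)=\E[J(Z_1)Z_2\mid Z]$, whence
$\E\rho(\pm Q(Z))\le\E\rho(J(Z_1)Z_2)$. Given $Z_1$, the vector $J(Z_1)Z_2$ is Gaussian with
covariance at most $\|J(Z_1)\|_\op^2I$. Adding an independent Gaussian vector and using Jensen's
inequality bounds the last expectation by $\E\|J(Z_1)\|_\op\,\E\rho(Z)$.
\end{proof}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $F$ be admissible, $a\in\R$, $U=aZ+2Q(Z)$ and $J=J(Z)$. Put
$\mathcal R=\int(\partial_{Jy}\partial_y^2F)(U)\,\nu(dy)$. Then
\begin{align}
 \E\ip{\nabla F(U)}{Z}&=a\E\Delta F(U)+2\E\ip{\nabla^2F(U)}{J},\label{eq:I1}\\
 \E\ip{\nabla F(U)}{Q(Z)}&=\tfrac a2\E\ip{\nabla^2F(U)}{J}+\E\ip{\nabla^2F(U)}{J^2},\label{eq:I2}\\
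 \E\ip{\nabla^2F(U)}{J}&=\tfrac a3\E\mathcal KF(U)+\tfrac23\E\mathcal R.\label{eq:I3}
\end{align}
\end{lemma}

\begin{proof}
The Jacobian of $U$ with respect to $Z$ is $aI+2J$, so \eqref{eq:I1} is Gaussian integration by
parts. For \eqref{eq:I2} use $Q_j(z)=\frac12\sum_l(z_l-\partial_l)J_{jl}(z)$. For \eqref{eq:I3}
write the left side as $\frac13\int\E[\ip yZ\,\partial_y^2F(U)]\,\nu(dy)$ and integrate by parts
along $y$.
\end{proof}

\section{Smoothing by the summands}\label{sec:smoothing}

This section has two purposes. We bound the derivatives of a smoothed nonnegative function by the
function itself, and we bound the Laplacian of a smoothed convex function.

\subsection{Scores and a Harnack inequality}

\begin{definition}
A random vector $U$ is \emph{$\sigma$-regular} if, for each unit vector $v$, there is a random
variable $S_v$, defined jointly with $U$, such that $\|S_v\|_q\le\sigma$ and
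$\E\partial_vg(U)=\E[g(U)S_v]$ for all bounded smooth $g$ with bounded derivatives.
\end{definition}

For example, $\sqrt s\,Z$ is $\sqrt{q/s}$-regular, with $S_v=\ip vZ/\sqrt s$.

\begin{lemma}[Self-bounding derivatives]\label{lem:harnack}
Let $U_1,U_2$ be independent, with $U_j$ being $\sigma_j$-regular. Let $g$ be smooth with bounded
derivatives and $0\le g\le M$. Put $\bar g(x)=\E g(x+U_1+U_2)$. For unit vectors $v,v'$ and
$j=1,2$,
\[
 |\partial_v\bar g|\le e\,\sigma_j\,(\bar g+e^{-q}M),\qquad
 |\partial_v\partial_{v'}\bar g|\le e\,\sigma_1\sigma_2\,(\bar g+e^{-q}M).
\]
\end{lemma}

\begin{proof}
Each derivative has the form $\E[g(x+U_1+U_2)S]$. In the first case $S$ is a score of $U_j$. In
the second it is a product of independent scores of $U_1$ and $U_2$. H\"older's inequality bounds
the expectation by $\|S\|_q\,\bar g^{1-1/q}M^{1/q}$, and
$\bar g^{1-1/q}M^{1/q}=e\,\bar g^{1-1/q}(e^{-q}M)^{1/q}\le e(\bar g+e^{-q}M)$.
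\end{proof}

A \emph{block} is a finite sum $V=\sum_iV_i$ of independent centered vectors with $|V_i|\le b$ and
$\frac1{10}I\preceq\Cov V\preceq I$. For a block we take independent copies $V_i'$ and put
$D_i=V_i'-V_i$. The next lemma improves on the Gaussian bound $\sqrt{q/s}$ once $s$ is much larger
than $b^2q$.

\begin{lemma}[Score of a block]\label{lem:score}
If $V$ is a block, $Z$ is independent of $V$, and $b^2q\le s\le1$, then $V+\sqrt s\,Z$ is
$C(\sqrt q+bq/s)$-regular.
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and put $u=(\Cov V)^{-1}v$, so that $|u|\le10$. Define
\[
 \mathcal M=\sum_i\ip{D_i}u\exp\Bigl(\frac{\ip{D_i}Z}{2\sqrt s}-\frac{|D_i|^2}{8s}\Bigr).
\]
A shift of the Gaussian variable gives
\[
 \E[g(V+\sqrt sZ)\mathcal M]=\sum_i\E\bigl[\ip{D_i}u\,g(V+\tfrac12D_i+\sqrt sZ)\bigr].
\]
Each term vanishes, because exchanging $V_i$ and $V_i'$ fixes $V+\frac12D_i$ and reverses $D_i$.
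Thus $S_v=\ip vZ/\sqrt s-\mathcal M$ is a score. Expand
\[
 \mathcal M=\sum_{m\ge0}\frac{\ip{T_m}{H_m(Z)}}{m!\,(2\sqrt s)^m},\qquad
 T_m=\sum_i\ip{D_i}u\,D_i^{\otimes m}.
\]
We have $\E T_0=0$ and $\E T_1=2v$, so the contribution of $\E T_1$ cancels $\ip vZ/\sqrt s$.
Lemma~\ref{lem:tensor} gives $|\E T_m|\le C(2b)^{m-1}$ for $m\ge2$. By \eqref{eq:pinelis}, for all
$m\ge0$,
\[
 \bigl\|\,|T_m-\E T_m|\,\bigr\|_q\le C(2b)^m(\sqrt q+qb)\le C\sqrt q\,(2b)^m .
\]
Apply \eqref{eq:hyper} conditionally on the $D_i$. With $r=b\sqrt{q/s}\le1$ this gives
\[
 \|S_v\|_q\le C\sqrt q\sum_{m\ge0}\frac{r^m}{\sqrt{m!}}+\frac Cb\sum_{m\ge2}\frac{r^m}{\sqrt{m!}}
 \le C\Bigl(\sqrt q+\frac{r^2}b\Bigr).\qedhere
\]
\end{proof}

\subsection{Bounds on the Laplacian}

\begin{lemma}[Resampling]\label{lem:resample}
Let $V$ be a block and let $g_1,g_2$ be admissible. Suppose that $c_1>0$, $\delta\ge0$ and
\[
 \partial_y^2g_1(x')\ge c_1\,\partial_y^2g_2(x)-\delta|y|^2
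 \qquad\text{for all $y$ and all }|x-x'|\le2b.
\]
Then $\E\Delta g_2(x+V)\le20\,c_1^{-1}(\E\rho(V)+\delta k)$ for every $x$.
\end{lemma}

\begin{proof}
Exchangeability of $V_i$ and $V_i'$ gives
\begin{align*}
 \E\ip V{\nabla g_1(x+V)}
 &=\tfrac12\sum_i\E\ip{D_i}{\nabla g_1(x+V+D_i)-\nabla g_1(x+V)}\\
 &=\tfrac12\sum_i\int_0^1\E(\partial_{D_i}^2g_1)(x+V+rD_i)\,dr .
\end{align*}
The left side is at most $\E\rho(V)$. Given all the $V_j$, the conditional mean of $D_iD_i^\top$
is $V_iV_i^\top+\Cov V_i\succeq\Cov V_i$. Also $\frac12\sum_i\E|D_i|^2\le k$. Since
$\nabla^2g_2\succeq0$, the right side is at least $\frac{c_1}{20}\E\Delta g_2(x+V)-\delta k$.
\end{proof}

\begin{lemma}[A polynomial bound]\label{lem:crude}
If $V$ is a block, $f$ is admissible and $s\ge b^2$, then $\E\Delta P_sf(x+V)\le Ck$ for every $x$.
\end{lemma}

\begin{proof}
First let $s\ge kb^2$, and put $s'=s(1+1/k)$. For $|a|\le2b$, the ratio of the density of
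$N(0,sI)$ to that of $N(a,s'I)$ is at most
\[
 (s'/s)^{k/2}\exp\Bigl(\frac{|a|^2}{2(s'-s)}\Bigr)\le e^{5/2}.
\]
So Lemma~\ref{lem:resample} applies with $g_1=P_{s'}f$, $g_2=P_sf$, $c_1=e^{-5/2}$ and $\delta=0$.
By \eqref{eq:rho} it gives the bound $C\sqrt k$. For general $s\ge b^2$, \eqref{eq:heat} gives
$\Delta P_sf\le\sqrt k\,\Delta P_{ks}f$.
\end{proof}

This bound will serve as $M$ in Lemma~\ref{lem:harnack}, where it is multiplied by
$e^{-q}=(2k)^{-3}$. It does not depend on $b$, which is why no factor $\log(1/b)$ appears below.

\section{The approximation in every dimension}\label{sec:main}

\begin{theorem}[Second-order approximation]\label{thm:main}
Under \eqref{eq:hyp}, every Lipschitz convex function $f$ on $\R^k$ satisfies
\begin{equation}\label{eq:main}
 \bigl|\E f(W)-\E f(Z+Q(Z))\bigr|\le C\,b^2\log(2k)\,w(f),
\end{equation}
with an absolute constant $C$. Also $|\E f(W)-\E f(Z)|\le Cb\sqrt{\log(2k)}\,w(f)$.
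\end{theorem}

\subsection{Roadmap and the comparison path}

The proof has four stages. We estimate derivatives along a path (\S\ref{ssec:deriv}), cancel the
second- and third-order terms on it (\S\ref{ssec:cancel}), and treat its endpoints
(\S\ref{ssec:ends}). All these estimates involve the finite number
\[
 \mathcal A=1+\E\rho(W),
\]
which is bounded in the last stage (\S\ref{ssec:assembly}).

Until the end of \S\ref{ssec:assembly}, assume that $f$ is admissible and that $b^2L\le c_0$ for a
small absolute constant $c_0$. For $t\in[0,1]$ put
\[
 \tau^2=3b^2q,\qquad s=s(t)=\tau^2+\tfrac t2\le1,\qquad \sigma(t)=\sqrt L\,\Bigl(1+\frac\tau s\Bigr).
\]
Let $\chi_i$ be independent Bernoulli variables with mean $1-t$, independent of everything else.
Define
\[
 F_t(x)=\E f\Bigl(x+\sum_i\chi_iY_i+\sqrt s\,Z'\Bigr),\qquad
 \Pi(t)=\E F_t\bigl(\sqrt{t/2}\,Z+2Q(Z)\bigr).
\]
Let $F_t^i$ be defined as $F_t$, with the $i$th summand omitted.

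We also fix a partition of the indices. Since $\sum_i(\Cov Y_i)^2\preceq b^2I$,
\eqref{eq:tropp} provides signs with $\|\sum_i\pm\Cov Y_i\|_\op\le\frac12$. They split the indices
into two classes, each with total covariance at least $I/4$. Let $V^0,V^1$ be the sums of
$\chi_iY_i$ over the two classes. We may assume $b^2\le1/20$. For $t\le\frac12$ both sums are then
blocks, and they remain blocks if one index is omitted.

\subsection{Derivative estimates}\label{ssec:deriv}

For a convex function $F$ write $F^{[y]}=\partial_y^2F+|y|^2/k$. Note that
\begin{equation}\label{eq:trace}
 \int F^{[y]}\,\nu(dy)=\Delta F+1 .
\end{equation}

\begin{proposition}\label{prop:deriv}
Let $F$ be $F_t$ or one of the $F_t^i$. For all $v,v',y$,
\begin{align}
 |\partial_v\partial_y^2F|&\le C\sigma(t)\,|v|\,F^{[y]},\label{eq:d1}\\
 |\partial_v\partial_{v'}\partial_y^2F|&\le C\sigma(t)\sqrt{L/s}\;|v||v'|\,F^{[y]},\label{eq:d2}\\
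 F^{[y]}(x')&\le CF^{[y]}(x)\qquad(|x-x'|\le2b).\label{eq:d3}
\end{align}
Moreover $\Delta F_t\le C\mathcal A$ everywhere.
\end{proposition}

\begin{proof}
Write $F(x)=\E f(x+U_0+U_1+U_2)$ with independent terms, where $U_2=\sqrt{s/3}\,Z_2$. For
$t\le\frac12$ take $U_j=V^j+\sqrt{s/3}\,Z_j$, $j=0,1$, omitting the index $i$ when $F=F_t^i$. For
$t>\frac12$ take $U_1=\sqrt{s/3}\,Z_1$, and let $U_0$ contain all the rest.

The function $g(x)=\E\partial_y^2f(x+U_0)$ satisfies $0\le g\le Ck|y|^2$. This follows from
Lemma~\ref{lem:crude} for $t\le\frac12$, and from \eqref{eq:heat} for $t>\frac12$. The vector
$U_2$ is $C\sqrt{L/s}$-regular. The vector $U_1$ is $C\sigma(t)$-regular, by Lemma~\ref{lem:score}
for $t\le\frac12$, and because $s\ge\frac14$ otherwise. Since $e^{-q}k\le1/k$,
Lemma~\ref{lem:harnack} gives \eqref{eq:d1} and \eqref{eq:d2}. It also gives
\[
 |\nabla F^{[y]}|\le C\sqrt{L/s}\;F^{[y]}\le Cb^{-1}F^{[y]},
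\]
which integrates to \eqref{eq:d3}.

For $t>\frac12$ the bound on $\Delta F_t$ follows from \eqref{eq:heat}. For $t\le\frac12$ put
$g_1(x)=\E f(x+V^0+\sqrt s\,Z')$. The proof of \eqref{eq:d3} used only the block $V^0$ and the
Gaussian terms, so \eqref{eq:d3} holds for $g_1$. Lemma~\ref{lem:resample}, with $g_2=g_1$ and
$\delta=1/k$, gives
\[
 \Delta F_t(x)=\E\Delta g_1(x+V^1)\le C\bigl(\E\rho(V^1)+1\bigr).
\]
Given the $\chi_i$, the vector $V^1$ is a partial sum of $W$. Jensen's inequality therefore gives
$\E\rho(V^1)\le\E\rho(W)$.
\end{proof}

By \eqref{eq:d1}, \eqref{eq:trace} and Lemma~\ref{lem:Qsize}, the variable $\mathcal R$ of
Lemma~\ref{lem:ibp} satisfies, for $F=F_t$,
\begin{equation}\label{eq:R}
 \E|\mathcal R|\le C\mathcal A\,\sigma(t)\,b\,\E\|J\|_\op\le C\mathcal A\,\sigma(t)\,b^2\sqrt L .
\end{equation}

\subsection{Cancellation along the path}\label{ssec:cancel}

\begin{lemma}\label{lem:path}
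$|\Pi(1)-\Pi(0)|\le C\mathcal A\,b^2L$.
\end{lemma}

\begin{proof}
\emph{Step 1 (deleting summands).} Differentiation of the Bernoulli weights and of $s(t)$ gives
\begin{equation}\label{eq:dt}
 \partial_tF_t(x)=\tfrac14\Delta F_t(x)-\sum_i\E\bigl[F_t^i(x+Y_i)-F_t^i(x)\bigr].
\end{equation}
We also have the exact relation
\begin{equation}\label{eq:delete}
 F_t(x)-F_t^i(x)=(1-t)\E\bigl[F_t^i(x+Y_i)-F_t^i(x)\bigr].
\end{equation}
Thus $F_t^{[y]}(x)$ is an average of values of $(F_t^i)^{[y]}$ within distance $b$ of $x$. Put
$\varepsilon_t=b^2\sigma(t)\sqrt{L/s}$. By \eqref{eq:d2} and \eqref{eq:d3},
\begin{equation}\label{eq:four}
 |\partial_v\partial_{v'}\partial_y^2F_t^i(x')|\le C\varepsilon_t\,F_t^{[y]}(x)
 \qquad(|v|,\,|v'|,\,|x'-x|\le b).
\end{equation}
For $|y|\le b$, Taylor's formula now gives
\[
 F_t^i(x+y)-F_t^i(x)
 =\bigl(\partial_y+\tfrac12\partial_y^2+\tfrac16\partial_y^3\bigr)F_t^i(x)
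 +O\bigl(\varepsilon_tF_t^{[y]}(x)\bigr).
\]
The first-order term has mean zero under the law of $Y_i$. In the other two terms we may replace
$F_t^i$ by $F_t$ with an error of the same order. To see this, apply $\partial_y^2$ to
\eqref{eq:delete}, expand to second order in $Y_i$, and use $\E Y_i=0$. Likewise apply
$\partial_y^3$ and expand to first order. Both remainders are bounded by \eqref{eq:four}.

Integrate against the law of $Y_i$ and sum over $i$. By \eqref{eq:trace} and \eqref{eq:dt},
uniformly in $x$,
\begin{equation}\label{eq:step1}
 \partial_tF_t=-\tfrac14\Delta F_t-\tfrac16\mathcal KF_t+O(\mathcal A\varepsilon_t).
\end{equation}

\emph{Step 2 (the Gaussian part).} Put $a=\sqrt{t/2}$ and $U=aZ+2Q(Z)$. Then $da/dt=1/(4a)$. By
\eqref{eq:I1} and \eqref{eq:I3}, the dependence of $U$ on $t$ contributes to $\Pi'(t)$ the amount
\[
 \frac1{4a}\E\ip{\nabla F_t(U)}Z
 =\tfrac14\E\Delta F_t(U)+\tfrac16\E\mathcal KF_t(U)+\frac1{3a}\E\mathcal R .
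\]
The first two terms cancel those of \eqref{eq:step1}. Using \eqref{eq:R} and $s\ge t/2$, we obtain
\[
 |\Pi'(t)|\le C\mathcal A\,b^2L\;\frac1{\sqrt t}\Bigl(1+\frac{\tau}{\tau^2+t/2}\Bigr)
 \qquad(0<t\le1).
\]
The function $\Pi$ is continuous on $[0,1]$, and
$\int_0^\infty\tau\,t^{-1/2}(\tau^2+t/2)^{-1}dt=\sqrt2\,\pi$ for every $\tau>0$.
\end{proof}

\subsection{The endpoints}\label{ssec:ends}

We use twice the following consequence of convexity. If $\E[R\mid\Xi_0]=0$ and $\Xi=\Xi_0+R$, then
for admissible $F$
\begin{equation}\label{eq:sandwich}
 0\le\E F(\Xi)-\E F(\Xi_0)\le\E\ip{\nabla F(\Xi)}R .
\end{equation}

\begin{lemma}\label{lem:ends}
Both $\Pi(0)-\E f(W)$ and $\Pi(1)-\E f(Z+Q(Z))$ lie in $[0,\,C\mathcal A\,b^2L]$.
\end{lemma}

\begin{proof}
\emph{The endpoint $t=0$.} Here $F_0(x)=\E f(x+W+\tau Z')$. By \eqref{eq:sandwich} and Gaussian
integration by parts,
\[
 0\le F_0(0)-\E f(W)\le\tau^2\Delta F_0(0)\le C\mathcal A\,b^2L .
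\]
Similarly, by \eqref{eq:I2} with $a=0$ and Lemma~\ref{lem:Qsize},
\[
 0\le\Pi(0)-F_0(0)\le2\E\ip{\nabla^2F_0(2Q(Z))}{J(Z)^2}
 \le C\mathcal A\E\|J(Z)\|_\op^2\le C\mathcal A\,b^2L .
\]

\emph{The endpoint $t=1$.} Put $Z=(Z_1+Z_2)/\sqrt2$, $J=J(Z_1)$ and $U=Z_1/\sqrt2+2Q(Z_1)$. Then
$\Pi(1)=\E f(\Xi)$, where
\[
 \Xi=U+Z_2/\sqrt2+\tau Z'=Z+Q(Z)+R+\tau Z',\qquad R=2Q(Z_1)-Q(Z).
\]
By \eqref{eq:split}, $\E[R\mid Z]=0$ and $R=\frac32Q(Z_1)-\frac12JZ_2-\frac12Q(Z_2)$. In view of
\eqref{eq:sandwich} it remains to bound $\E\ip{\nabla f(\Xi)}{R+\tau Z'}$. The term in $Z'$ equals
$\tau^2\E\Delta F_1(U)$.

Put $H=\E\ip{\nabla^2F_1(U)}J$. From \eqref{eq:I2}, and from integration by parts in $Z_2$,
\begin{align*}
 \E\ip{\nabla f(\Xi)}{Q(Z_1)}&=\frac H{2\sqrt2}+\E\ip{\nabla^2F_1(U)}{J^2},\\
 \E\ip{\nabla f(\Xi)}{JZ_2}&=\frac H{\sqrt2},\qquad
 \E\ip{\nabla f(\Xi)}{Q(Z_2)}=\frac1{12}\E\mathcal KF_1(U).
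\end{align*}
Combining these and substituting \eqref{eq:I3} with $a=1/\sqrt2$,
\begin{align*}
 \E\ip{\nabla f(\Xi)}R
 &=\frac H{4\sqrt2}-\frac1{24}\E\mathcal KF_1(U)+\frac32\E\ip{\nabla^2F_1(U)}{J^2}\\
 &=\frac1{6\sqrt2}\E\mathcal R+\frac32\E\ip{\nabla^2F_1(U)}{J^2}.
\end{align*}
Since $\sigma(1)\le C\sqrt L$, both terms are $O(\mathcal A\,b^2L)$, by \eqref{eq:R} and
Lemma~\ref{lem:Qsize}.
\end{proof}

\subsection{Assembly}\label{ssec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize as in \S\ref{ssec:norm}. By \eqref{eq:rho} and Lemma~\ref{lem:Qsize}, for every $b$,
\begin{equation}\label{eq:first}
 |\E f(Z+Q(Z))-\E f(Z)|\le Cb\sqrt L .
\end{equation}
Suppose that $b^2L\le c_0$. Lemmas~\ref{lem:path} and~\ref{lem:ends} give
\[
 |\E f(W)-\E f(Z+Q(Z))|\le C\mathcal A\,b^2L
\]
for admissible $f$, and by approximation for every convex $f$ with gradients in $T$. Take
$f=\rho$. With \eqref{eq:first} this yields $\mathcal A\le2+Cb\sqrt L+C\mathcal A\,b^2L$. So
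$\mathcal A\le C$ if $c_0$ is small enough. This proves \eqref{eq:main}, and \eqref{eq:first} then
gives the second assertion.

Finally let $b^2L>c_0$, and put $m=\lceil b^2L/c_0\rceil$. The sum of $m$ independent copies of
$W$, divided by $\sqrt m$, falls under the case just proved. Jensen's inequality therefore gives
$\E\rho(W)\le C\sqrt m\le Cb\sqrt L$. Hence $\E f(W)$, $\E f(Z)$ and $\E f(Z+Q(Z))$ all lie in
$[f(0),f(0)+Cb\sqrt L]$. Both assertions follow, since now $b\sqrt L\le Cb^2L$.
\end{proof}

\begin{corollary}[Random signs]\label{cor:signs}
Let $v_1,\dots,v_N$ span $\R^k$, and put $\ell=\max_iv_i^\top(\sum_jv_jv_j^\top)^{-1}v_i$. For
independent random signs $\epsilon_i$, independent standard normal variables $\gamma_i$, and every
seminorm,
\[
 \Bigl|\E\Bigl\|\sum_i\epsilon_iv_i\Bigr\|-\E\Bigl\|\sum_i\gamma_iv_i\Bigr\|\Bigr|
 \le C\ell\log(2k)\,\E\Bigl\|\sum_i\gamma_iv_i\Bigr\| .
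\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $Y_i=\epsilon_i(\sum_jv_jv_j^\top)^{-1/2}v_i$, for which $Q=0$ and
$b^2=\ell$.
\end{proof}

\section{The lattice term in fixed dimension}\label{sec:lattice}

In this section $Y,Y_1,Y_2,\dots$ are i.i.d.\ in $\R^k$, with mean $0$, nonsingular covariance
$\Sigma$ and $\E|Y|^4<\infty$. We put $h=N^{-1/2}$ and $W_N=h\sum_{i\le N}Y_i$. Now
$Z\sim N(0,\Sigma)$, with density $\phi$. Constants may depend on $f$ and on the law of $Y$.

\subsection{Lattice directions and singular curvature}

Let $A_r(t)$ be the $r$th cumulant of $\ip tY$. The Edgeworth density
$\psi_N=\phi+h\psi_1+h^2\psi_2$ is defined by its Fourier transform,
\[
 \Psi_N(t)=\int e^{i\ip tx}\psi_N(x)\,dx
 =e^{-t^\top\Sigma t/2}\Bigl[1-\frac{ih}6A_3(t)+h^2\Bigl(\frac{A_4(t)}{24}-\frac{A_3(t)^2}{72}\Bigr)\Bigr].
\]
Fix a point $y_0$ in the support of $Y$, and let
\[
 \Gamma=\{\xi\in\R^k:\ \ip\xi{Y-y_0}\in\Z\text{ a.s.}\}.
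\]
The characteristic function $\varphi$ of $Y$ has modulus $1$ exactly on $2\pi\Gamma$. Since
$\Sigma$ is nonsingular, $\Gamma$ is a discrete group. Its rank may be anything from $0$ to $k$.
Let $\mathcal P$ contain one vector from each pair $\pm\xi$ of primitive elements of $\Gamma$.

For a convex $f$ of polynomial growth and $\xi\ne0$, the function
\[
 m_\xi(t)=\E\bigl[f(Z)\,\big|\,\ip\xi Z=t\bigr]=\E f(te_\xi+Z^\perp)
\]
is convex. Here $e_\xi=\Sigma\xi/(\xi^\top\Sigma\xi)$ and $Z^\perp=Z-\ip\xi Ze_\xi$. Let
$\phi_\xi$ be the density of $\ip\xi Z$, and define
\[
 \mu_\xi=\phi_\xi\cdot(m_\xi'')_{\mathrm{sing}},
\]
where the subscript denotes the part of the measure $m_\xi''$ that is singular with respect to
Lebesgue measure. The definition extends linearly to differences of convex functions.

\begin{theorem}[The term of order $1/N$]\label{thm:lattice}
Let $Y$ be as above, and let $f$ be a difference of two convex functions that are $O(1+|x|^4)$.
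Then the series
\[
 \Lambda_N(f)=-\frac12\sum_{\xi\in\mathcal P}\int_\R
 B_2\bigl(\{\sqrt N\,t-N\ip\xi{y_0}\}\bigr)\,\mu_\xi(dt)
\]
converges absolutely and uniformly in $N$, and
\[
 \E f(W_N)=\int f\psi_N+\frac{\Lambda_N(f)}N+o(N^{-1}).
\]
\end{theorem}

The statement is linear in $f$ and invariant under linear changes of coordinates. In the proof we
therefore take $f$ convex and $\Sigma=I$. Then $\nabla^2f$ is a measure with values in the positive
semidefinite matrices. Both $\nabla f$ and the mass of $\Delta f$ in a ball grow at most
polynomially.

\begin{lemma}[Different directions use disjoint curvature]\label{lem:sum}
$\sum_{\xi\in\mathcal P}|\xi|^2\mu_\xi(\R)\le\int f\,\Delta\phi<\infty$.
\end{lemma}

\begin{proof}
Choose a Lebesgue-null Borel set $E_\xi\subset\R$ that carries $\mu_\xi$, and put
$\Omega_\xi=\{x:\ip\xi x\in E_\xi\}$. The image of the measure $\phi\,\partial^2_{\xi/|\xi|}f$
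under $x\mapsto\ip\xi x$ is $|\xi|^2\phi_\xi m_\xi''$. Hence
\[
 |\xi|^2\mu_\xi(\R)\le(\phi\,\Delta f)(\Omega_\xi).
\]
Let $v\perp\xi$. Two integrations by parts along $v$ show that $\phi\,\partial_v^2f$ has the same
image as the integrable function $f\,\partial_v^2\phi$. This image is absolutely continuous, so
$(\phi\,\partial_v^2f)(\Omega_\xi)=0$.

Distinct $\xi,\xi'\in\mathcal P$ are not parallel. The positive semidefinite matrix
$(\phi\,\nabla^2f)(\Omega_\xi\cap\Omega_{\xi'})$ annihilates both $\xi^\perp$ and $\xi'^\perp$, so
it is zero. The sets $\Omega_\xi$ are thus disjoint up to null sets of $\phi\,\Delta f$. The total
mass of this measure is $\int f\,\Delta\phi$.
\end{proof}

As $|\xi|$ is bounded below on $\mathcal P$, this proves the convergence assertion of the theorem.

\subsection{Expansion after band-limited smoothing}

Let $\tilde Y_i=Y_i$ if $|Y_i|\le1/h$, and $\tilde Y_i=y_0$ otherwise. Put
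$\tilde W=h\sum_i\tilde Y_i$. Both normalized sums have bounded fourth moments, also when one term
is omitted. A union bound over the truncated indices therefore gives
\begin{equation}\label{eq:trunc}
 |\E f(W_N)-\E f(\tilde W)|\le CN\E\bigl[(1+h^4|Y|^4);\,|Y|>1/h\bigr]=o(h^2).
\end{equation}
Fix an independent vector $\Theta$ with an even Schwartz density whose Fourier transform $\hat K$
has compact support. For $\eta\in\Gamma\setminus\{0\}$ put
\[
 c_N(\eta)=\int f(x)\phi(x)\,e^{-2\pi i(\sqrt N\ip\eta x-N\ip\eta{y_0})}\,dx .
\]
For a Schwartz function $r$, the distribution
$\Delta(fr)=r\Delta f+2\ip{\nabla f}{\nabla r}+f\Delta r$ is a finite measure. Consequently
\begin{equation}\label{eq:decay}
 \int f(x)r(x)\,e^{-2\pi i\ip\eta x/h}\,dx=O(h^2),
\end{equation}
uniformly for $r$ in bounded subsets of the Schwartz space. In particular $c_N(\eta)=O(h^2)$.

\begin{lemma}\label{lem:band}
For each fixed $a\in(0,2]$,
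\[
 \E f(\tilde W+ah\Theta)=\int f\psi_N+\sum_{\eta\in\Gamma\setminus\{0\}}\hat K(2\pi a\eta)\,c_N(\eta)
 +O(a^2h^2)+o(h^2).
\]
The sum is finite, and the constant in $O(a^2h^2)$ does not depend on $a$.
\end{lemma}

\begin{proof}
Let $\Phi_N(z)=\E e^{iz\cdot\tilde W}$, an entire function on $\C^k$. We work in the strip
$|\operatorname{Im}z|\le1$, where $|e^{ihz\cdot\tilde Y_1}|\le e$ for large $N$.

\emph{Step 1 (the origin).} For $j\le4$ the moments of order $j$ of $\tilde Y_1$ and $Y$ differ by
$o(h^{4-j})$. Taylor's formula and dominated convergence give
\[
 \E e^{ihz\cdot\tilde Y_1}=1+\sum_{j=2}^4\frac{(ih)^j}{j!}\E(z\cdot Y)^j+h^4\epsilon_N(z),
\]
where $|\epsilon_N(z)|\le C(1+|z|)^4$ and $\epsilon_N\to0$ locally uniformly. Take logarithms on
$|z|\le2\delta/h$, with $\delta$ small. This gives $\Phi_N(z)=\exp(-\frac12z\cdot z+R_N(z))$, with
\[
 R_N=-\tfrac{ih}6A_3+\tfrac{h^2}{24}A_4+h^2\epsilon_N',\qquad |R_N(z)|\le1+\tfrac14|z|^2,
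\]
where $\epsilon_N'$ has the same two properties as $\epsilon_N$. Expand $e^{R_N}$ to second order.
It follows that $h^{-2}(\Phi_N-\Psi_N)$ tends to zero locally uniformly, and is bounded in this
region by $C(1+|z|)^9e^{-|\operatorname{Re}z|^2/4}$. Cauchy's estimates and dominated convergence
give, for every multi-index $\alpha$,
\begin{equation}\label{eq:local}
 \int_{|t|\le\delta/h}|\partial^\alpha(\Phi_N-\Psi_N)(t)|\,dt=o(h^2).
\end{equation}

\emph{Step 2 (the other frequencies).} The truncation preserves the lattice structure, so
\[
 \Phi_N(t+2\pi\eta/h)=e^{2\pi iN\ip\eta{y_0}}\,\Phi_N(t)\qquad(\eta\in\Gamma).
\]
In the strip, $|\E e^{ihz\cdot\tilde Y_1}-\varphi(h\operatorname{Re}z)|\le Ch$. Hence $\Phi_N(t)$
and each of its derivatives are exponentially small in $N$ when $ht$ stays in a compact set
disjoint from $2\pi\Gamma$.

Let $\Gamma_a$ be the finite set of those $\eta\in\Gamma$ for which $2\pi\eta$ is within distance
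$1$ of the support of $\hat K(a\,\cdot)$. We may take $\delta<1$ so small that the $\delta$-balls
about the points of $2\pi\Gamma$ are disjoint. By \eqref{eq:local} and the last two observations,
every derivative of
\[
 \hat K(aht)\Bigl[\Phi_N(t)-\sum_{\eta\in\Gamma_a}e^{2\pi iN\ip\eta{y_0}}\Psi_N(t-2\pi\eta/h)\Bigr]
\]
has $L^1$ norm $o(h^2)$. Its inverse Fourier transform is therefore $o(h^2)(1+|x|)^{-k-5}$,
uniformly in $x$, and contributes $o(h^2)$ when integrated against $f$.

\emph{Step 3 (inversion).} The function $\hat K(aht)\Phi_N(t)$ is the Fourier transform of the
density of $\tilde W+ah\Theta$. The inverse transform of $\hat K(aht)\Psi_N(t-2\pi\eta/h)$ is
\[
 e^{-2\pi i\ip\eta x/h}\;\E\bigl[\psi_N(x-ah\Theta)\,e^{2\pi ia\ip\eta\Theta}\bigr].
\]
For $\eta=0$ the expectation is $\psi_N+O(a^2h^2)$ in the Schwartz space, because $\E\Theta=0$.
For $\eta\ne0$ it is $\hat K(2\pi a\eta)\phi+hr_N$, with $r_N$ bounded in the Schwartz space. By
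\eqref{eq:decay} the terms $hr_N$ contribute $O(h^3)$.
\end{proof}

\subsection{Removal of the smoothing}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Put $f_a(x)=\E f(x+ah\Theta)$. This is a convex even function of $a$, with $f_0=f$. Hence
\[
 0\le f_a-f\le a\,(f_2-f_1)\qquad(0<a\le1).
\]
Lemma~\ref{lem:band}, at $a=1$ and $a=2$, shows that $\E(f_2-f_1)(\tilde W)=O(h^2)$. Together with
\eqref{eq:trunc} this gives, for each fixed $a\le1$,
\begin{equation}\label{eq:almost}
 N\Bigl(\E f(W_N)-\int f\psi_N\Bigr)=\sum_{\eta\ne0}\hat K(2\pi a\eta)\,Nc_N(\eta)+O(a)+o(1).
\end{equation}

Each $\eta\ne0$ is uniquely $j\xi$, with $\xi\in\mathcal P$ and $j\in\Z\setminus\{0\}$. Put
$u_\xi(t)=\sqrt N\,t-N\ip\xi{y_0}$. Then $c_N(j\xi)=\int m_\xi\phi_\xi\,e^{-2\pi iju_\xi}\,dt$. The
finite measure $(m_\xi\phi_\xi)''$ has singular part $\mu_\xi$. Two integrations by parts and the
Riemann--Lebesgue lemma give
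\[
 Nc_N(j\xi)=-\frac1{4\pi^2j^2}\int e^{-2\pi iju_\xi(t)}\,\mu_\xi(dt)+o(1).
\]
Now $\sum_{j\ne0}e^{-2\pi iju}/(4\pi^2j^2)=\frac12B_2(\{u\})$. So the finite sum in
\eqref{eq:almost} differs from $\Lambda_N(f)$ by at most
\[
 o(1)+\sum_{\xi\in\mathcal P}\sum_{j\ne0}\frac{|1-\hat K(2\pi aj\xi)|}{4\pi^2j^2}\,\mu_\xi(\R).
\]
The double series does not depend on $N$. It tends to zero with $a$, by Lemma~\ref{lem:sum} and
dominated convergence. Let first $N\to\infty$ and then $a\to0$.
\end{proof}

\section{Synthesis: statistics of a histogram}\label{sec:hist}

\subsection{Any number of bins}

Let $X\sim\Mult(N;\mathbf p)$, with $n\ge2$ bins and $\lambda=N\min_jp_j>0$. Let $G$ be the
centered Gaussian vector with the covariance of $X$, and put
\[
 G^*=G+\frac16\Bigl(R-\mathbf p\sum_jR_j\Bigr),\qquad R_j=\frac{G_j^2}{Np_j}-(1-p_j).
\]

\begin{corollary}\label{cor:hist}
For every seminorm on $\R^n$, every $a\in\R^n$, and every nondecreasing $1$-Lipschitz convex
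function $g$ on $[0,\infty)$,
\[
 \bigl|\E g(\|a+X-N\mathbf p\|)-\E g(\|a+G^*\|)\bigr|\le C\,\frac{\log n}\lambda\,\E\|G\|,
\]
with an absolute constant $C$.
\end{corollary}

\begin{proof}
To an observation in bin $j$ assign the vector $Y$ with coordinates
$(\mathbf 1_{l=j}-p_l)/\sqrt{Np_l}$. These vectors satisfy \eqref{eq:hyp} in the hyperplane
orthogonal to $(\sqrt{p_l})_l$, with $k=n-1$ and $|Y|^2=(1-p_j)/(Np_j)\le1/\lambda$. If $Z$ is
standard Gaussian in this hyperplane and $G_l=\sqrt{Np_l}\,Z_l$, then $\ip YZ=G_j/(Np_j)$.
Substitution in \eqref{eq:Q} shows that the same scaling takes $Z+Q(Z)$ to $G^*$. The test
function is convex and has width at most $\E\|G\|$.
\end{proof}

Under the uniform law the factor is $Cn\log n/N$. The corollary covers the mean, and the expected
excess over any threshold, of the total variation on an arbitrary weighted graph of bins. It covers
equally any norm of higher differences and any Wasserstein $W_1$ distance to $\mathbf p$. The shift
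$a$ allows the statistic to be centered at a law other than the true one.

\subsection{The variance in fixed dimension}

We return to the setting of \S\ref{sec:lattice}. Suppose that $f$ is convex and positively
homogeneous of degree $r$. For $t\ne0$ we have $m_\xi(t)=|t|^r\E f(\pm e_\xi+Z^\perp/|t|)$, with the
sign of $t$, and this is smooth in $t$. So $\mu_\xi$ is a point mass at $0$, and
\begin{equation}\label{eq:homog}
 \Lambda_N(f)=-\frac12\sum_{\xi\in\mathcal P}B_2(\{N\ip\xi{y_0}\})\,\phi_\xi(0)\,
 \bigl[m_\xi'(0+)-m_\xi'(0-)\bigr].
\end{equation}
The formula extends linearly to differences of such functions.

\begin{corollary}[Variance of a seminorm]\label{cor:var}
Let $S_N=Y_1+\dots+Y_N$, with $Y$ as in \S\ref{sec:lattice}. For a fixed seminorm put
$\theta_r(N)=\int\|x\|^r\psi_2(x)\,dx+\Lambda_N(\|\cdot\|^r)$, where $\Lambda_N$ is given by
\eqref{eq:homog}. Then
\[
 \Var\|S_N\|=N\Var\|Z\|+\theta_2(N)-2\,\theta_1(N)\E\|Z\|+o(1).
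\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lattice} to $\|x\|$ and $\|x\|^2$. Both are even, so the odd function
$\psi_1$ contributes nothing.
\end{proof}

The functions considered next are smooth off the coordinate hyperplanes. If $\xi$ is not parallel
to a coordinate vector, each hyperplane $\ip\xi x=t$ meets these hyperplanes in a null set. Then
$m_\xi$ is $C^1$, and $\xi$ does not contribute to \eqref{eq:homog}.

\smallskip\noindent\emph{The adjacent pair.} Let $Y$ be uniform on $\{(-1,0),(1,-1),(0,1)\}$, and
take $f=|x_1||x_2|=\frac12[(|x_1|+|x_2|)^2-|x|^2]$. Both coordinate vectors are primitive in
$\Gamma$, and $\ip\xi{y_0}\in\Z$ for each. For each of them $\phi_\xi(0)=\sqrt3/(2\sqrt\pi)$, and
the jump of $m_\xi'$ is $2/\sqrt\pi$. Hence
\[
 \Lambda_N(f)=-\frac12\cdot2\cdot\frac16\cdot\frac{\sqrt3}\pi=-\frac{\sqrt3}{6\pi},
\]
which is the lattice-corner constant of~\cite{BE2}.

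\smallskip\noindent\emph{A general reference law.} Fix $n\ge3$ and $\mathbf p$ with positive
entries. Put $\delta_j=p_{j+1}-p_j$ and $d_{\mathbf p}=\sum_{j<n}|X_{j+1}-X_j-N\delta_j|$. Let
$Ns_j^2$ and $\rho_{jl}$ be the variances and correlations of the differences $X_{j+1}-X_j$.

Take these centered differences as coordinates. One observation changes each difference by $-1$,
$0$ or $1$, and all three values occur, so each coordinate vector is primitive. Along the $j$th
one, the jump of $m_\xi'$ is $2$ for $\|x\|_1$. For $\|x\|_1^2$ it is
$4\sqrt{2/\pi}\sum_ls_l(1-\rho_{jl}^2)^{1/2}$. Corollary~\ref{cor:var} becomes
\[
 \Var(d_{\mathbf p})=Nv(\mathbf p)+c(\mathbf p)
 +\frac2\pi\sum_{j,l}B_2(\{N\delta_j\})\,\frac{s_l}{s_j}\Bigl(1-\sqrt{1-\rho_{jl}^2}\Bigr)+o(1),
\]
where $v(\mathbf p)=\Var\|Z\|_1$ and
$c(\mathbf p)=\int(\|x\|_1^2-2\|x\|_1\E\|Z\|_1)\,\psi_2(x)\,dx$.

This identifies the oscillating remainder of~\cite{BE4}. For $\mathbf p=(1,3,2,1,3,2)/12$ the
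formula makes it about $0.91$ lower on $N\equiv4\pmod{12}$ than on $12\mid N$. The values computed
in~\cite[Remark~3.4]{BE4} are about $-1.05$ and $-0.14$.

\subsection{Uncorrelated pairs}

\begin{corollary}\label{cor:cov}
Let $(S_N,T_N)$ be a sum of $N$ i.i.d.\ copies of a centered vector in $\R^2$ with identity
covariance, finite fourth moments and joint cumulants $\kappa_{ab}$. Whatever its lattice
structure,
\[
 \lim_{N\to\infty}\Cov(|S_N|,|T_N|)
 =\frac{\kappa_{22}}{2\pi}-\frac{\kappa_{21}^2+\kappa_{12}^2}{4\pi}
 -\frac{\kappa_{30}\kappa_{12}+\kappa_{03}\kappa_{21}}{6\pi}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lattice} to $|x_1|$, $|x_2|$ and $|x_1||x_2|$. Only directions along the
axes contribute to $\Lambda_N$. The coordinates of $Z$ are independent, so
\[
 \Lambda_N(|x_1||x_2|)=\sqrt{2/\pi}\,\bigl(\Lambda_N(|x_1|)+\Lambda_N(|x_2|)\bigr).
\]
The lattice terms therefore cancel in the covariance.

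The Edgeworth coefficient of order $1/N$ is the Gaussian mean of
$(\frac1{24}A_4(\partial)+\frac1{72}A_3(\partial)^2)f$. The standard normal means of the
distributional derivatives of $|x|$ of orders $0,2,4$ are $\sqrt{2/\pi}$, $\sqrt{2/\pi}$ and
$-\sqrt{2/\pi}$, and those of odd order vanish. Terms involving only one variable cancel in the
covariance. Three monomials remain: $t_1^2t_2^2$ in $A_4$, with coefficient $6\kappa_{22}$; and
$t_1^4t_2^2$, $t_1^2t_2^4$ in $A_3^2$, with coefficients $9\kappa_{21}^2+6\kappa_{30}\kappa_{12}$
and $9\kappa_{12}^2+6\kappa_{03}\kappa_{21}$. Their contributions add up to the stated value.
\end{proof}

For two disjoint differences of a uniform histogram, the standardized increment has
$\kappa_{22}=-1$ and no third cumulants. Multiplying by the variance $2/n$ gives the limit
$-1/(\pi n)$ of~\cite{BE2}, for every $n\ge4$.

\section{Extremal examples}\label{sec:examples}

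\begin{proposition}[The rate is optimal]\label{prop:sharp}
There is an absolute $c>0$ with the following property. For all large $k$ and all $N\ge N_0(k)$
there are symmetric i.i.d.\ summands satisfying \eqref{eq:hyp}, with $b^2=3k/N$, such that
$f(x)=\max_jx_j$ satisfies
\[
 \E f(W)-\E f(Z)\ge c\,b^2\log(2k)\,w(f).
\]
\end{proposition}

\begin{proof}
Let $Y$ be a uniformly chosen coordinate vector multiplied by $\sqrt k\,\zeta$, where $\zeta$ is
independent of the choice and uniform on $[-\sqrt3,\sqrt3]$. Take the summands to be copies of
$Y/\sqrt N$. Then $Q=0$, $\Gamma=\{0\}$ and $A_4(t)=\frac95k\sum_jt_j^4-3|t|^4$.

Put $M=\max_jZ_j$, so that $w(f)=\E M$. With distributional derivatives, Gaussian integration by
parts gives $\sum_j\E\partial_j^4f(Z)=\E(M^3-3M)$. Differentiating $P_sf(0)=\sqrt s\,\E M$ twice
gives $\E\Delta^2f(Z)=-\E M$. By Theorem~\ref{thm:lattice},
\[
 \lim_{N\to\infty}N\bigl(\E f(W)-\E f(Z)\bigr)=\frac{3k}{40}\E(M^3-3M)+\frac18\E M .
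\]
Finally $\E M^3\sim2\log k\cdot\E M$ as $k\to\infty$.
\end{proof}

\begin{remark}[The Edgeworth term cannot replace $Q$]
For even $f$ the one-term Edgeworth correction vanishes, so that expansion proposes the value
$\E f(Z)$. The following example shows that its error can be of first order.

Let $m=\lfloor\sqrt k\rfloor$. Along each coordinate axis take $m$ summands, all independent copies
of $\zeta/\sqrt m$, where $\zeta$ is a fixed bounded variable with mean $0$, variance $1$ and
$\E\zeta^3=\gamma>0$. Then $b\asymp k^{-1/4}$ and $Q_j(z)=\gamma(z_j^2-1)/(6\sqrt m)$. Put
\[
 g(x)=\sum_j(x_j-1)_+,\qquad f(x)=\max\{g(x),g(-x)\}.
\]
The function $f$ is even and convex, with $w(f)\le k$ and $\E f(Z)\le\E g(Z)+2\sqrt k$. By
convexity,
\[
 \E f(Z+Q(Z))\ge\E g(Z)+\E\ip{\nabla g(Z)}{Q(Z)}
 =\E g(Z)+\frac{k\gamma\,e^{-1/2}}{6\sqrt{2\pi m}} .
\]
Theorem~\ref{thm:main} now gives $\E f(W)-\E f(Z)\ge c\,b\,w(f)$ for large $k$, with $c>0$
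depending only on $\zeta$.
\end{remark}

\begin{remark}[The lattice term alone can have order $b^2$]
Let $Y$ take the values $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Its first five
moments are Gaussian, so $\psi_N=\phi$. Nevertheless \eqref{eq:homog} gives
$\E|W_N|-\E|Z|\sim-1/(2\sqrt{2\pi}\,N)$.
\end{remark}

\section*{Conclusion}

For bounded independent summands, the expectation of a Lipschitz convex function is determined by
the first three moments, up to $Cb^2\log(2k)$ times its Gaussian width, and this rate is optimal.
For histograms the resulting small parameter is $\log n$ divided by the smallest expected count,
whatever seminorm is used. For i.i.d.\ summands with four moments in fixed dimension, the term of
order $1/N$ is explicit. Its only departure from the Edgeworth formula comes from singular
curvature across the lattice hyperplanes of the law.

The two theorems have different scopes. Theorem~\ref{thm:main} is uniform in the dimension, but it
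concerns expectations of Lipschitz functions and does not give variances. Theorem~\ref{thm:lattice}
gives variances, but its remainder is not uniform in the dimension. Neither reaches the order
$N^{-2}$, at which the conjectured constant $a_\triangle$ of~\cite{BE2} appears.

\end{document}
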